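# Taking turns is not enough: seeming collusion without simultaneous experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lambin [2024] traces the high prices of Q-learning algorithms to simultaneous experiments and proposes that firms explore in turn. We prove a lower bound on the profits that can survive this remedy. In our model, symmetric memoryless learners selling substitutes start from their Nash values, experiment one at a time against rivals held at the Nash price, and then stop exploring. Values are randomly rounded to a small fixed precision. As the price grid is refined, with many experiments per price, the firms settle with probability tending to one near an explicit price, which exceeds Nash for every positive discount factor. In the logit duopoly of Calvano et al. [2020], it is the monopoly price for discount factors of 0.86 or more. No mean-field assumption is used.

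**Keywords-** Algorithmic pricing, Q-learning, turn-based exploration, seeming collusion.

## 1 Introduction

A regulator who wants to lower algorithmic prices needs to know which feature of learning raises them. Calvano et al. [2020] (henceforth CCDP) found that Q-learners reach high prices and appear to punish deviations. Lambin [2024] showed that high prices survive the removal of memory, and offered another explanation: a price tested while the rival is also experimenting looks better than it is. His Theorem 1 derives the resulting price under a mean-field assumption, for a phase of exploration followed by a phase of exploitation. His Theorem 2 supports a remedy, which is to let only one firm experiment at a time.

Several other explanations rely on correlated or optimistic learning. Hansen et al. [2021] study correlated experiments, Banchio and Mantegazza [2022] coupled estimates in a fluid limit, and Asker et al. [2023] optimistic initial values. Conjeaud et al. [2026] simulate staggered price updates. Dolgopolov [2024] and Xu and Zhao [2026] analyze the stochastic process itself, with values stored at finite precision. They show that rare but never-ending ε-greedy exploration selects the Nash equilibrium, in the prisoner's dilemma and in Bertrand-style games respectively. Xu and Zhao also show that high prices can be absorbing without exploration. These results do not determine which price is reached when turn-based exploration comes to an end.

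This paper determines that price in a setting chosen to favor the remedy. Firms start from the correct competitive values, and the rivals of an experimenting firm are held at the Nash price $p^N$. Let $\pi(p;q)$ be the profit at price $p$ when rivals post $q$. Let $\pi^+$ be the largest profit that a firm at $p^N$ can earn from one rival's experiment. The firms settle near the highest price $p^*$ between Nash and monopoly such that

$$\pi(p^*;p^*)\le \delta\pi^+ +(1-\delta)\,\pi(p^*;p^N), \tag{1}$$

where $\delta$ is the discount factor. This holds for any number of symmetric firms selling substitutes with single-peaked profits, and for any fixed learning rate, exploration rate and turn length. The result is asymptotic: values are randomly rounded to a fixed precision, and both the number of prices and the number of experiments per price grow. A second, simpler result shows that the mechanism also operates with exact values and few prices.

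The argument draws on three earlier ideas. The maximum in the Q-learning update favors lucky estimates (Thrun and Schwartz [1993]). Exploring an unprofitable action can inflate its value, which Xu and Zhao [2026] identify as the reason why high prices are slow to fall. Players who switch when disappointed can reach cooperation (Karandikar et al. [1998]). Our contribution is to show that non-overlapping experiments create high prices from a competitive start, and to compute those prices.

Section 2 describes what the remedy leaves out. Section 3 contains the model and the proofs. Section 4 evaluates the price in the market of CCDP. Section 5 discusses remedies, and Section 6 concludes.

## 2 The turn-based remedy reexamined

### 2.1 A rival's experiment reaches every entry of the table

Taking turns ensures that the profit observed in an experiment is the true profit from a unilateral deviation. A Q-learner, however, adds a continuation value to that profit, namely $\delta$ times the largest entry of its table.

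When firm 2 tries a high price, firm 1 earns a windfall at the Nash price, and its value for that price rises. When firm 1 later experiments, this value enters the estimate of the price being tested. After exploration ends, the Nash price stops delivering windfalls and its value falls, while the other estimates remain inflated. The firms then try those prices again, now as greedy actions, which the remedy does not restrict.

### 2.2 Does this contradict the existing guarantee?

Theorem 2 of Lambin [2024] concerns exploration that is maintained, with a turn length and an exploration rate tied to the grid, and it is conditional on convergence. We do not contradict it. We ask whether its conclusion extends to the explore-then-exploit protocol of his Theorem 1, for some turn length and exploration rate that work on all grids. In our setting, it does not.

## 3 A theory of learning in turns

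### 3.1 Stage game and notations

There are $n\ge2$ firms, with prices in $I=[\underline p,\bar p]$. A firm posting $p$ against rival prices $q\in I^{n-1}$ earns $\pi(p;q)$. A scalar $q$ means that all rivals post $q$. We write $\Pi(p)=\pi(p;p)$.

**Assumption 1.** *The profit $\pi$ is continuous, nonnegative, symmetric in the rivals' prices and strictly increasing in each of them. The function $\pi(\cdot\,;p^N)$ is strictly quasi-concave with its maximum at $p^N$. The function $\Pi$ is strictly quasi-concave with its maximum at $p^M>p^N$.*

Let $\pi^N=\Pi(p^N)$, $\pi^M=\Pi(p^M)$ and $\pi^+=\pi(p^N;\bar p,p^N,\dots,p^N)$, so that $\pi^+>\pi^N$. For $\delta\in(0,1)$, define

$$u(p)=\delta\pi^+ +(1-\delta)\pi(p;p^N),\qquad p^*=\max\{p\in[p^N,p^M]:\Pi(p)\le u(p)\},$$

and $\pi^*=\Pi(p^*)$. The function $u$ decreases to the right of $p^N$, the function $\Pi$ increases to the left of $p^M$, and $u(p^N)>\pi^N$. Hence $p^*>p^N$, and either $p^*=p^M$ or $u(p^*)=\pi^*$. In both cases,

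$$u(p^N)>u(p^*)\ge\pi^*>\pi^N, \tag{2}$$

$$u(p)\ge\pi^*\text{ and }p\ne p^*\ \Longrightarrow\ \Pi(p)<\pi^*. \tag{3}$$

### 3.2 Q-learning with turn-based exploration

Each firm can post $p^N$ or one of $m$ other prices, called grid prices. We call $x(p)=(1-\delta)Q(p)$ the *value* of $p$, and write $V$ for the firm's largest value. After posting $p$ and earning $\pi$, the firm updates only that entry:

$$x(p)\leftarrow(1-\alpha)x(p)+\alpha\big[(1-\delta)\pi+\delta V\big]. \tag{4}$$

Here $\alpha\in(0,1)$, and the bracket is called the *target*. Put $\beta=\alpha(1-\delta)$. For a price of largest value, (4) reads $x\leftarrow(1-\beta)x+\beta\pi$. Firms start from the *Nash table*

$$x^0(p)=\delta\pi^N+(1-\delta)\pi(p;p^N).$$

The *exploration phase* lasts $T_1$ periods. Turns of $T$ periods are given to the firms in rotation. In each period of its turn, a firm experiments with probability $\epsilon\in(0,1]$, by posting a uniformly drawn grid price. At all other times it posts $p^N$. All firms update in every period.

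This is the timetable of Definition 1 in Lambin [2024]. That definition lets a firm that is not experimenting post its greedy price. We hold its price fixed, as the proof of his Theorem 2 does within a turn.

The *exploitation phase* lasts forever. Each firm starts with a price of largest value and keeps it until another price has a strictly larger value. It then *abandons* its price and *draws* a new one, uniformly among those of largest value.

### 3.3 Exact values: a sharp threshold

**Proposition 1.** *Let $n=2$, and let the finite set of prices have lowest element $p^N$ and highest element $p^M=\bar p$. Define*

$$\delta^\circ=\frac{\pi^N-\pi(p^M;p^N)}{\pi^+-\pi(p^M;p^N)}.$$

*(a) If $\delta\le\delta^\circ$, then $p^M$ is never posted in the exploitation phase.*

*(b) If $\delta>\delta^\circ$, then for all but countably many $\alpha$ and all large $T_1$, both firms settle on $p^M$ with positive probability. This remains true if firms that are not experimenting post their greedy price.*

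*Proof.* Write $z$ and $x$ for a firm's values of $p^N$ and $p^M$. The condition $\delta>\delta^\circ$ is equivalent to $u(p^M)>\pi^N$. The price $p^N$ always earns at least $\pi^N$, so $z\ge\pi^N$ at all times.

(a) By induction, $V<\pi^+$ and $x<u(p^M)$ throughout exploration. So $x<\pi^N\le z$, and $p^M$ never becomes greedy.

(b) With positive probability, the firm whose turn it is experiments with $p^M$ in every period. On this event, $z$ increases toward $\pi^+$ and $x\le\delta z+(1-\delta)\pi(p^M;p^N)<z$. All other values stay below $\pi^N$. Thus $p^N$ is the greedy price throughout exploration, and for both firms $(z,x)\to(\pi^+,u(p^M))$ as $T_1\to\infty$.

Start exploitation from this limit. As long as there is no tie, the firms act identically. After $j$ plays of $p^N$ and $k$ plays of $p^M$,

$$z=\pi^N+(1-\beta)^j(\pi^+-\pi^N),\qquad x=\pi^M+(1-\beta)^k\big(u(p^M)-\pi^M\big).$$

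These polynomials in $\beta$ differ at $\beta=0$. Outside a countable set of $\alpha$, we therefore never have $z=x$, nor $z=\pi^M$ with $j\ge1$.

The price $p^N$ is played first. It is played only finitely often, because $x\ge\min\{u(p^M),\pi^M\}>\pi^N$. Afterwards $z<x$ and $x\to\pi^M$, so $z<\min\{x,\pi^M\}$. Once this inequality holds for both firms, they post $p^M$ forever. It was reached through finitely many strict comparisons, so it is also reached from all nearby pairs of tables. □

### 3.4 Fine grids: the limit price

Proposition 1 relies on a lucky history. When there are many prices, some of them are very likely to have had such a history.

From now on, the grid contains one price from each of $m$ equal subintervals of $I$. Values are stored as multiples of a precision $h>0$, called *levels*. The symbols $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$ denote rounding down and up to a level. The initial table is $\lfloor x^0\rfloor$. The result $y$ of each update (4) is rounded independently and without bias: it becomes level $k$ with probability $(1-|y-k|/h)_+$. All values then lie in $[0,Hh]$, where $H=\lceil\max\pi\rceil/h$.

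We fix $h$ and let $m\to\infty$ with $T_1/m\to\infty$. "With high probability" means with probability tending to one. Constants may depend on every parameter except $m$, and convergence of measures is weak convergence.

We use two standard bounds.

- **McDiarmid [1989].** If a function of $N$ independent variables changes by at most $b$ when one variable changes, it deviates from its mean by more than $s$ with probability at most $2e^{-2s^2/(Nb^2)}$.
- **Hoeffding [1963].** The mean of $j$ numbers sampled without replacement from a population in $[0,1]$ deviates from the population mean by more than $s$ with probability at most $2e^{-2js^2}$.

**Values in the exploration phase.** Define

$$Z=\lceil\pi^+\rceil,\qquad U(p)=\delta Z+(1-\delta)\pi(p;p^N),$$

$$W=\lceil U(p^N)\rceil,\qquad L(p)=\delta W+(1-\delta)\pi(p;p^N).$$

Then $u\le U<u+h$ and $\pi^*<W\le Z$.

**Lemma 1.** *At time $T_1$, the following hold for every firm.*

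*(i) The value of $p^N$ is at most $Z$. The value of a grid price $p$ is at most $\lceil U(p)\rceil\le W$.*

*(ii) The measure that puts mass $1/m$ on each grid price of value $k$ converges in probability to an absolutely continuous measure $\nu_k$, which is deterministic and the same for all firms.*

*(iii) A price $p\in I$ lies in the support of $\nu_k$ whenever $\lfloor L(p)\rfloor\le k\le\lceil U(p)\rceil$.*

*Proof.* If $V\le Z$, the target of $p^N$ is at most $Z$ and that of a grid price $p$ is at most $U(p)$. Part (i) follows by induction.

Fix a firm, and write $z$ for its value of $p^N$. Call *background* the dates of all experiments, the rivals' prices and the random numbers used to round $z$. The firm's own experimental prices, and the numbers used to round their values, are independent of the background. Fix a large integer $K$.

*Step 1: lucky runs.* Since $\pi^+>Z-h$, a rival's experiment close enough to $\bar p$ gives the firm at least $Z-h+b$, for some constant $b>0$. As $V\ge z$, the unrounded update of $z$ is then at least $\min\{z,Z-h\}+\beta b$. On an event of constant probability for the rounding number, the new value is at least $\min\{z+h,Z\}$, whatever $z$ was.

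A *lucky run* consists of $H$ full rotations, ending just before the firm's turn, in which the firm experiments in all its own periods and every other period is of the kind just described. This event depends only on the background, its probability is bounded away from zero, and it leaves $z=Z$.

*Step 2: the largest grid value.* We show that, with high probability, some grid price has value $W$ throughout the last $Km$ periods.

Consider the window of the last $(K+1)m$ periods. By the law of large numbers, with high probability its first $m$ periods contain at least $cm$ experiments by the firm that immediately follow a lucky run, for some $c>0$. In such an experiment, the target of $p$ is $U(p)$. For $p$ near $p^N$, this exceeds $W-h$ by a constant. As in Step 1, a favorable rounding then raises $x(p)$ to at least $\min\{x(p)+h,W\}$.

Condition on such a background. Count the grid prices near $p^N$ that are drawn in exactly $H$ of these experiments, always with favorable rounding, and in no other experiment of the window. Each has this property with probability bounded away from zero, so the expected count is of order $m$. Changing one experiment changes the count by at most two. By McDiarmid's inequality, the count is positive with high probability, which proves the claim.

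*Step 3: the continuation value.* By Step 2, we may replace $V$ by $\max\{z,W\}$ in the last $Km$ periods. With high probability this changes nothing. Now $z$, together with the position in the rotation, is a finite Markov chain driven by the background. Its transition probabilities converge as $m\to\infty$, and lucky runs make it forget its starting point at a rate uniform in $m$.

Hence there is a law $\sigma$ on the levels in $[W,Z]$ such that, for fixed $s>0$, a stretch of $sm$ periods contains $(s\epsilon/n)\sigma(v)m+o(m)$ experiments by the firm with $V=v$, with high probability. The chains of different firms differ in law only by a time shift, so $\sigma$ is common to all firms.

Lucky runs give $\sigma(Z)>0$. For a level $v\in[W,Z)$ we have $\pi^N<v<\pi^+$, so an interval of rival experiments gives the firm a profit in $(v,v+h)$. Let a lucky run be followed by $H$ rotations in which the firm always experiments, the rivals always experiment in this interval, and $z$ is always rounded down. Then $z$ descends to $v$ and stays there. So $\sigma(v)>0$.

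*Step 4: a single price.* Condition on the background and on the history before the last $Km$ periods. Each experiment selects a given grid price $p$ with probability $1/m$. By Step 3 and the Poisson limit theorem, $p$ receives in the limit a Poisson number of updates, with mean $K\epsilon/n$. Their targets are $\delta v+(1-\delta)\pi(p;p^N)$, where the $v$ are independent with law $\sigma$.

These updates define a finite Markov chain on the levels. Repeating a target $y$ leads from any level to each of $\lfloor y\rfloor$ and $\lceil y\rceil$ with positive probability: round down while above $y$, and up while below it. The level $\lfloor y\rfloor$ can also be repeated. So the chain has a single recurrent class, which is aperiodic. Let $s_p$ be its stationary law. The targets run from $L(p)$ to $U(p)$ in steps of $\delta h<h$, so $s_p$ charges every level from $\lfloor L(p)\rfloor$ to $\lceil U(p)\rceil$.

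The transition matrix is continuous in $p$. Hence $s_p$ is continuous, and convergence to it is uniform on the compact set $I$. Put $\nu_k(dp)=s_p(k)\,dp/|I|$. Part (iii) follows.

For continuous $f$, the conditional mean of $m^{-1}\sum_{x(p)=k}f(p)$ approaches $\int f\,d\nu_k$ as first $m$ and then $K$ tend to infinity. Changing one experiment affects at most two prices, so McDiarmid's inequality gives (ii). □

**Values in the exploitation phase.** The firms' tables now differ entry by entry, so the firms do not move in lockstep. We show that their values nevertheless fall at the same speed.

A price is *waiting* if the firm is not currently posting it. The firm's *threshold* is the largest value of a waiting price, and its *pool* is the set of waiting prices with that value. A firm draws from its pool exactly when the value of its posted price falls below its threshold.

Thresholds never rise. A price is always abandoned at a lower value than the one at which it was taken up. The total number of draws is therefore at most $n(m+1)(H+1)$, and play always settles.

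Let $\ell^*$ be the largest level strictly below $\pi^*$, and let

$$A=\{p\in I:u(p)\ge\pi^*-3h\}.$$

By (2) and Lemma 1(i), all posted prices lie in $A$ as long as no threshold is below $\ell^*$. Our goal is to show that, with high probability, no threshold ever is.

**Lemma 2.** *There are $\gamma,\kappa,h_0>0$, depending only on the market and $\delta$, with the following property. Let $h\le h_0$ and $B=\{p\in I:|p-p^N|<\gamma\}$. At any profile in $A^n$ with some price in $B$, a firm that posts $p$, and whose rivals all post at most $\max\{p,p^N+\gamma\}$, earns at most $\ell^*-\kappa$.*

*Proof.* Otherwise, take counterexamples with $\gamma,\kappa,h\to0$ and pass to a limit. We obtain a profile in which some firm posts $p^N$, and some firm earns at least $\pi^*$ with a price $p$ such that $u(p)\ge\pi^*$, against rival prices of at most $\max\{p,p^N\}$.

If $p\le p^N$, this firm earns at most $\pi(p;p^N)\le\pi^N<\pi^*$. If $p>p^N$, one of its rivals posts strictly less than $p$, so it earns strictly less than $\Pi(p)$, which is at most $\pi^*$ by (3). Both cases are contradictions. □

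Assume $h\le h_0$ from now on. For $\ell\ge\ell^*$, a state is *$c$-stocked at $\ell$* if every firm has at least $cm$ waiting prices in $B$ with value $\ell$. A firm is *late* if its threshold exceeds $\ell$. A *joint draw* occurs when all firms draw in the same period.

**Lemma 3.** *For every $c>0$ there are $N$ and $\rho>0$ such that the following holds for large $m$. Suppose the state is $c$-stocked at $\ell$ and some firm is about to draw. If some firm is late, then with probability at least $\rho$ a late firm draws within $N$ periods. If none is late, then with probability at least $\rho$ a further joint draw occurs within $N$ periods.*

*Proof.* Take $N=(n+1)H+1$. We may assume that the firm about to draw is not late. Consider the event that, for $N$ periods:

- every draw by a firm that is not late lands in $B$;
- the posted value of every firm earning at most $\ell^*-\kappa$ falls by at least one level.

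Given the past, each requirement of the first kind has probability at least $c/2$. Posted values are at least $\ell^*$, so each of the second kind has probability at least $\min\{1,\beta\kappa/h\}$. The event thus has probability at least some $\rho>0$.

Work on this event, up to the first draw by a late firm. Firms that have already drawn post prices in $B$. Among the others, Lemma 2 applies to one with the highest price, so this firm draws within $H$ periods. Hence, within $nH$ periods, either a late firm draws or every firm does. This proves the first claim.

If no firm is late, all prices are now in $B$, and Lemma 2 applies to every firm. Each draws again within $H$ periods. Its new price has value $\ell$, equal to its threshold, so it draws in every period from then on. This gives a joint draw. □

Lemma 3 can be applied again at the first draw after each failed attempt. As long as the stock lasts, the number of draws before the next success therefore has a geometric tail, uniformly in $m$.

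We next describe the limit of the process. An *ideal round* at level $\ell$ with law $\lambda$ starts with each firm drawing a price from $\lambda$ and giving it value $\ell$. Firms update as usual. Whenever a value falls below $\ell$, the firm abandons its price and draws a new one from $\lambda$, again with value $\ell$. Draws are independent, and the round ends when all firms abandon their prices together.

Consider the following deterministic recursion, starting from $\ell=W$ and $\mu_k=\nu_k$. We write $|\mu|$ for total mass.

1. If the support of $\mu_\ell$ contains a price with $\Pi(p)>\ell$, stop.
2. Otherwise, take an ideal round at level $\ell$ with law $\mu_\ell/|\mu_\ell|$. For $k<\ell$, let $y_k$ be the expected counting measure of the prices that a given firm abandons with value $k$. By symmetry, it does not depend on the firm. Let $d=\sum_k|y_k|$.
3. Add $(|\mu_\ell|/d)\,y_k$ to $\mu_k$ for each $k<\ell$, and move to level $\ell-h$.

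**Lemma 4.** *The recursion is well defined and stops at a level of at least $\ell^*$. At every level $\ell$ visited, $p^N$ lies in the support of $\mu_\ell$. Every ideal round used ends almost surely.*

*Proof.* We show by downward induction on $\ell\ge\ell^*$ that, when $\ell$ is visited, $\mu_\ell$ is absolutely continuous, is supported in $A$, and satisfies

$$p\in\operatorname{supp}\mu_\ell\quad\text{for each }p\in\{p^N,p^*\}\text{ with }\ell\le\lceil U(p)\rceil. \tag{5}$$

Since $\lceil U(p^N)\rceil=W$, statement (5) always covers $p^N$.

Suppose these properties hold at $\ell$ and the recursion does not stop there. The proof of Lemma 3 applies to the ideal round, so its number of draws has a geometric tail. Its prices are almost surely distinct, so the firm with the highest price $p$ earns strictly less than $\Pi(p)\le\ell$. Another draw therefore always occurs eventually. So the round ends almost surely, and $1\le d<\infty$. Each $y_k$ is absolutely continuous with respect to $\mu_\ell$, so the first two properties pass to lower levels.

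It remains to prove (5) at $\ell$, given that it holds at all higher levels. If $\ell\ge\lfloor L(p)\rfloor$, it follows from Lemma 1(iii). Otherwise $\ell\le L(p)-h$. Put $\varphi(k)=(1-\beta)k+\beta\Pi(p)$. Using $\Pi(p)\ge\pi^N$ and $W<U(p^N)+h$, we get

$$U(p)-\varphi(U(p))\le\beta\big(U(p^N)-\pi^N\big)=\beta\delta(Z-\pi^N),$$

$$U(p)-L(p)=\delta(Z-W)>(1-\delta)\delta(Z-\pi^N)-h.$$

As $\beta\le1-\delta$, it follows that $\varphi(\lceil U(p)\rceil)>L(p)-h\ge\ell$.

Let $k$ be the smallest level above $\ell$ with $\varphi(k)>\ell-h$. Then $k\le\lceil U(p)\rceil$, so $p\in\operatorname{supp}\mu_k$. In the ideal round at level $k$, with positive probability all initial prices lie in a given small neighborhood of $p$ and a given firm has the highest. That firm's first unrounded update $y$ is strictly below $k$ and as close as we wish to $\varphi(k)$. In particular, $y>\ell-h$.

We also have $y<\ell+h$. This is immediate if $k=\ell+h$, and otherwise the minimality of $k$ gives $\varphi(k)\le\ell$. So $y$ is rounded to $\ell$ with positive probability, and the price is then abandoned with value $\ell$. This proves (5).

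Finally, $\ell^*<\pi^*\le U(p^*)$. If the recursion reaches $\ell^*$, then $p^*\in\operatorname{supp}\mu_{\ell^*}$, and it stops. □

**Lemma 5.** *With high probability, no threshold ever falls below $\ell^*$.*

*Proof.* Let $\tau_\ell$ be the first time in the exploitation phase at which no threshold exceeds $\ell$. We prove the following for each level $\ell$ visited by the recursion.

*Claim.* With high probability, no threshold falls below $\ell$ up to $\tau_\ell$. Moreover, either $\tau_\ell=\infty$, or at $\tau_\ell$ each firm's waiting prices of each value $k\le\ell$, weighted by $1/m$, form a measure within $o(1)$ of the recursion's current $\mu_k$.

The claim holds at $W$ by Lemma 1. Indeed, only $p^N$ can have a value above $W$, and in that case it is the posted price.

Suppose the claim holds at $\ell$ and the recursion continues. If drawing ceases at any stage below, the claim at $\ell-h$ holds with $\tau_{\ell-h}=\infty$. Fix a small $\zeta<|\mu_\ell|/2$, and put $\lambda=\mu_\ell/|\mu_\ell|$.

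*Step 1: the pools empty at the same speed.* By Lemma 4, the state at $\tau_\ell$ is stocked at $\ell$. By Lemma 3, the number of draws before the first joint draw is bounded in probability. Divide the subsequent play into rounds, each running from one joint draw to the next. Stop when a round would begin with some pool smaller than $\zeta m$.

Nothing enters these pools, and each is drawn in a uniformly random order. By Hoeffding's inequality and a union bound, with high probability the empirical law of every remaining pool stays within $o(1)$ of $\lambda$ until we stop. We also stop if this fails.

Each round thus begins in a stocked state. Its number of draws has a uniformly geometric tail up to a size of order $m$, and is $O(m)$ in any case. Its second moment is therefore bounded.

Over any fixed number of periods, the prices drawn converge in law to independent draws from $\lambda$. Given those prices, the probability of each sequence of values is a continuous function of them. The ideal round ends almost surely, so the actual round converges in law to it, uniformly over the starting states considered.

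Fix a firm, a level $k<\ell$ and a continuous $f$. Consider the sum of $f(p)$ over the prices that the firm abandons with value $k$ in one round. By the above, its conditional mean is $\int f\,dy_k+o(1)$ and its conditional variance is bounded. There are at most $m+1$ rounds. By Doob's maximal inequality, with high probability the total over the first $r$ rounds is

$$r\int f\,dy_k+o(m),$$

uniformly in $r$. In particular, every firm has made $rd+o(m)$ draws. When we stop, all pools therefore have size $\zeta m+o(m)$. Each firm's measure at level $k<\ell$ is then within $o(1)$ of

$$\mu_k+\frac{|\mu_\ell|-\zeta}{d}\,y_k. \tag{6}$$

*Step 2: no firm is left behind.* The measure (6) is at least half of the recursion's updated $\mu_k$. By Lemma 4, the state is therefore $2c$-stocked at $\ell-h$, for some $c>0$ that does not depend on $\zeta$.

At most $2n\zeta m$ waiting prices still have value $\ell$. Each draw by a firm that is late relative to $\ell-h$ removes one of them. By Lemma 3 and the law of large numbers, with high probability at most $C\zeta m$ further draws occur before $\tau_{\ell-h}$ while the state remains $c$-stocked. Here $C$ does not depend on $\zeta$.

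If $C\zeta<c$, these draws cannot reduce the stock below $cm$. So no threshold falls below $\ell-h$ up to $\tau_{\ell-h}$, and each measure changes by at most $2C\zeta$ in total variation. Letting $\zeta\to0$ proves the claim at $\ell-h$.

*Step 3: the last level.* Let the recursion stop at $\ell\ge\ell^*$. Some $p$ in the support of $\mu_\ell$ has $\Pi(p)>\ell$. Choose a neighborhood $G$ of $p$ such that every firm earns more than $\ell$ at every profile in $G^n$.

At $\tau_\ell$, if it is finite, every pool holds order $m$ prices in $G$ and order $m$ prices in $B$. While this lasts, each joint draw lands in $G^n$ with probability bounded away from zero. After such a draw, no posted value can fall below $\ell$, so drawing ceases. By Lemma 3, the number of draws after $\tau_\ell$ is bounded in probability. With high probability, no pool is exhausted. □

**Theorem 1.** *Let Assumption 1 hold, and fix $\alpha,\delta\in(0,1)$, $\epsilon\in(0,1]$ and $T\ge1$. For every $\xi>0$ there is $h_1>0$, depending only on the market, $\delta$ and $\xi$, such that the following holds for every fixed precision $h\le h_1$. As $m\to\infty$ with $T_1/m\to\infty$, the probability tends to one that the process of Section 3.2, with randomly rounded values, settles on a profile at which*

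*(a) every firm earns at least $\pi^*-h$, and*

*(b) every price is within $\xi$ of $p^*$.*

*Proof.* Play always settles. At the final profile, almost surely each firm earns at least its threshold, since otherwise its value would eventually fall below that threshold. By Lemma 5, with high probability all final prices lie in $A$ and all profits are at least $\ell^*\ge\pi^*-h$. This is (a).

For (b), take any limit of such profiles as $h\to0$. Its highest price $p$ satisfies $u(p)\ge\pi^*$. The firm posting it earns at least $\pi^*$ and at most $\Pi(p)$, so $p=p^*$ by (3). Strict monotonicity in the rivals' prices then forces every rival to post $p^*$. Compactness gives $h_1$. □

Part (b) shows that the lower bound in (a) is tight as $h\to0$.

## 4 Numerical application

The baseline duopoly of CCDP has

$$\pi(p;q)=(p-1)\,\frac{e^{4(2-p)}}{1+e^{4(2-p)}+e^{4(2-q)}},$$

with $I\approx[1.428,1.970]$, $p^N\approx1.473$ and $p^M\approx1.925$. It satisfies Assumption 1. The relevant profits are $\pi^N\approx0.2229$, $\pi^M\approx0.3375$, $\pi^+\approx0.3759$ and $\pi(p^M;p^N)\approx0.1180$. By (1), the limit price is the monopoly price if and only if

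$$\delta\ \ge\ \frac{\pi^M-\pi(p^M;p^N)}{\pi^+-\pi(p^M;p^N)}\approx0.851.$$

The table evaluates formula (1) at four discount factors. Its entries are not simulation results.

| $\delta$ | 0.25 | 0.50 | 0.75 | 0.95 |
|---|---|---|---|---|
| Limit price $p^*$ | 1.557 | 1.645 | 1.777 | 1.925 |
| $(\pi^*-\pi^N)/(\pi^M-\pi^N)$ | 29% | 57% | 87% | 100% |

At the usual value $\delta=0.95$, the firms approach the monopoly price, although every experiment they ran earned less than the Nash profit.

These limits are not forecasts for a grid of 15 prices. The proof uses rare histories, and the grid it requires may be very large. With memory and a fixed training budget, Lopes de Moraes and De-Losso [2026] find that finer grids lower prices. In our regime, the number of experiments per price grows.

## 5 Remedies and policy implications

### 5.1 Suspending the bystanders' learning

The price $p^*$ does not depend on $\alpha$, $\epsilon$ or $T$, so no fixed choice of these parameters repairs the remedy on all grids. A different restriction does remove the mechanism. Suppose that values are exact and that firms discard the periods in which a rival experiments. The Nash table is a fixed point of every remaining update, since the target of $p$ equals $x^0(p)$. The firms then post $p^N$ throughout exploitation. This restriction requires each firm to know when its rivals may be experimenting.

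### 5.2 Patience is weak evidence of collusion

Condition (1) resembles the incentive constraint of a repeated game, and the price it yields rises with $\delta$ until it reaches $p^M$. Yet these algorithms have no memory and never observe a rival's price. A finding that more patient algorithms charge more therefore does not show that punishments sustain their prices. This supports the warning in Lambin [2024] against reading high algorithmic prices as human-style collusion.

## 6 Conclusion

Simultaneous experiments are not necessary for seeming collusion. The continuation value carries the windfall from a rival's experiment into a firm's own later experiments. On fine grids and with finite precision, this moves a market from the Nash equilibrium to the price given by (1).

Theorem 1 does not cover exact arithmetic, turns that lengthen with the grid, or bystanders that post their greedy price. Proposition 1 allows exact arithmetic and greedy bystanders, but gives only a positive probability. Extending the limit price to these cases, and finding how fine the grid must be, remain open.
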